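\documentclass[11pt]{article}

\usepackage{amsmath,amssymb}

\newcommand{\mbN}{{\mathbb{N}}}
\newcommand{\mbZ}{{\mathbb{Z}}}
\newcommand{\mbR}{{\mathbb{R}}}
\newcommand{\mcL}{{\mathcal{L}}}
\newcommand{\mcS}{{\mathcal{S}}}
\newcommand{\Esp}{{\mathbb{E}}}
\newcommand{\Prob}{{\mathbb{P}}}
\newcommand{\ind}{{\mathbf{1}}}
\newcommand{\what}{\widehat}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newenvironment{proof}[1][Proof]{\medskip\noindent\textbf{#1.\ }}{\hfill$\Box$\medskip}

\begin{document}

\noindent
\textbf{\LARGE Least squares for explosive PAR(1) time series:}

\smallskip\noindent
\textbf{\LARGE necessary and sufficient conditions,}

\smallskip\noindent
\textbf{\LARGE and limiting distributions without moments}

\vspace{10mm}

\noindent
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\textbf{Abstract:}
Let $X_k=a_kX_{k-1}+u_k$, where the coefficients and the distribution of the innovation have period $P$, and $\phi=a_1\cdots a_P$ satisfies $|\phi|>1$. For a square integrable and strongly mixing innovation, Dehay (2015) proved that the least squares estimators are strongly consistent and that their errors, multiplied by $\phi^n$, converge in distribution. We give a necessary and sufficient condition for each of these two conclusions, and for weak consistency, without assuming any moment, not even a logarithmic one. The limit theorem can hold for arbitrarily heavy tails, and it can hold while strong consistency fails. We then consider strongly mixing innovations with an infinite logarithmic moment whose large values do not cluster. Both conclusions are false for them, but the estimators still converge in probability at an exponential rate. We find their limiting distributions on a logarithmic scale in two regimes. In the first regime the limit does not depend on the shape of the tail.

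\bigskip\noindent
\textbf{M.S.C. 2020:} 62M10, 62F12, 60G10, 60G70.

\section{Introduction}

Periodic autoregressive (PAR) models describe series whose dynamics change with the season. They are standard tools in econometrics and signal processing (Franses and Paap 2004; Gardner et al. 2006). A PAR(1) model is explosive when the product $\phi$ of its coefficients over one period has modulus greater than one.

For constant coefficients, the study of the least squares estimator (LSE) in the explosive case goes back to White (1958) and Anderson (1959). The scaled error behaves like a ratio of two discounted sums of the innovation, one read backwards from the end of the sample and the other forwards from its beginning. For independent and identically distributed innovations, a finite logarithmic moment suffices (Koul and Pflug 1990; Datta 1995). Long memory innovations were considered by Boutahar (2002).

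Explosive PAR models with independent innovation were studied by Aknouche (2015). Our starting point is Theorem~1 of Dehay (2015), which gives strong consistency and the ratio limit for PAR(1) models whose innovation is centered, square integrable, periodically distributed and strongly mixing. Recently Blumensaat (2026) treated AR(1) models with strongly mixing innovations that have bounded second moments but need not be centered or stationary.

These results give sufficient conditions, and they all use a moment to make the discounted sums converge absolutely. When the logarithmic moment is infinite, linear recursions with independent noise have been studied by Zeevi and Glynn (2004) and by Buraczewski and Iksanov (2015). We know of no result on the explosive LSE in that situation.

In this work no moment is assumed. Theorem~\ref{th:cons} characterizes strong and weak consistency for every periodically distributed innovation. Theorem~\ref{th:law}, the main result, characterizes the mixing innovations for which the scaled error has a nonzero limiting distribution, and shows that this distribution is always the one found by Dehay. The conditions are strictly weaker than a logarithmic moment. They are also different from each other: strong consistency implies the limit theorem, but not conversely.

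We next describe what happens outside these conditions, for strongly mixing innovations whose large values do not cluster. For them the logarithmic moment turns out to be necessary. Without it the LSE is still weakly consistent at an exponential rate, whatever the tail (Theorem~\ref{th:rate}), and new limiting distributions appear (Theorems~\ref{th:mid} and~\ref{th:rv}). To our knowledge these three theorems are new even for an AR(1) model with independent innovation.

Several ideas are borrowed. Lemma~\ref{lem:ratio} is Anderson's approximation, with a pathwise error bound in place of moment bounds. Lemma~\ref{lem:tanny} goes back to Tanny (1974). Proposition~\ref{prop:dich} is a discounted analogue of the fact that tight cocycles are coboundaries, and its compactness argument is in the spirit of Aaronson and Weiss (2000). Lemma~\ref{lem:poisson} uses the blocking method of extreme value theory (Leadbetter et al. 1983). Replacing a very heavy tailed sum by its largest term goes back to Darling (1952), and Buraczewski and Iksanov (2015) combined this idea with Poisson limits for discounted sums of independent variables.

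Section~\ref{sect:back} fixes the notation, and Section~\ref{sect:model} describes the growth of the series. The necessary and sufficient conditions are in Section~\ref{sect:lse}. Section~\ref{sect:heavy} treats innovations without a logarithmic moment, and Section~\ref{sect:ex} gives examples. The proofs are collected in the Appendix.

\section{Background: the model and its innovation}\label{sect:back}

We observe $X_0,\dots,X_{nP}$, where
\begin{equation}\label{model}
X_k=a_kX_{k-1}+u_k,\qquad k\geq1,
\end{equation}
and $a_{k+P}=a_k$. Put $A_0=1$, $A_k=a_1\cdots a_k$ and $\phi=A_P$. Throughout, $|\phi|>1$ and $\lambda=\log|\phi|$. The letter $c$ denotes positive constants that depend only on the coefficients. Since $A_{jP+r}=\phi^jA_r$, we have
\begin{equation}\label{eq:A}
c^{-1}|\phi|^{(k-i)/P}\leq|A_k/A_i|\leq c\,|\phi|^{(k-i)/P},\qquad i,k\geq0.
\end{equation}

The initial value $X_0$ is any real random variable, and it may depend on the innovation. The only standing assumption on the innovation is that it is \emph{periodically distributed}: $\{u_{k+P}\}$ and $\{u_k\}$ have the same law. After enlarging the probability space, we take $u=\{u_k\}$ to be indexed by $\mbZ$. Let $T$ be the shift by one period, $(Tu)_k=u_{k+P}$, and write $Y\circ T=f(Tu)$ when $Y=f(u)$.

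The innovation is \emph{ergodic} if $T$ is ergodic for its law. It is \emph{mixing} if $\Esp[f(u)g(T^nu)]\to\Esp[f(u)]\,\Esp[g(u)]$ for all bounded measurable $f$ and $g$. Mixing implies ergodicity, and it is implied by the strong mixing condition (see Bradley 2005):

\medskip\noindent
(\textbf{M})\quad \emph{$\alpha(q)\to0$ as $q\to\infty$, where $\alpha(q)$ is the supremum of $|\Prob[F\cap F']-\Prob[F]\Prob[F']|$ over $k\in\mbZ$, $F\in\sigma(u_j:j\leq k)$ and $F'\in\sigma(u_j:j\geq k+q)$.}

\medskip
For $r=1,\dots,P$, the forward and backward discounted sums are
$$Z_n=\sum_{k=1}^{nP}\frac{u_k}{A_k},\qquad \Psi_n^{(r)}=\sum_{j=1}^{n}\phi^{-j}u_{(n-j)P+r}.$$
We put $W_n=X_0+Z_n$. Then $X_{nP}=\phi^nW_n$, and
\begin{equation}\label{eq:cocycle}
Z_{m+n}=Z_m+\phi^{-m}Z_n\circ T^m.
\end{equation}

The size of the innovation is measured by $N_n=\max_{1\leq k\leq nP}|u_k|$. Subexponential growth will occur in two forms. The first is the event
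$$\mcS=\big\{n^{-1}\log^+N_n\to0\big\}=\big\{k^{-1}\log^+|u_k|\to0\mbox{ as }k\to+\infty\big\}.$$
The second is the condition

\medskip\noindent
(\textbf{S})\quad \emph{$n^{-1}\log^+N_n\to0$ in probability.}

\medskip
Finally let $G_r(x)=\Prob[\log|u_r|>x]$ and $G=G_1+\dots+G_P$. The innovation has a \emph{logarithmic moment} if $\Esp\log^+|u_r|<\infty$ for all $r$, that is, if $\int_0^\infty G<\infty$. In that case $\Prob[\mcS]=1$ by the Borel--Cantelli lemma. The weaker property $xG(x)\to0$ implies (\textbf{S}), because $\Prob[\log N_n>\delta n]\leq nG(\delta n)$.

\section{Asymptotic behaviour of the model without moments}\label{sect:model}

Without moments, the terms of the discounted sums need not tend to zero almost surely. The sums nevertheless have limits in probability in the one-point compactification $\overline{\mbR}=\mbR\cup\{\infty\}$.

\begin{proposition}\label{prop:dich}
For every periodically distributed innovation, the limits
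$$\zeta=\lim_{n\to\infty}Z_n,\qquad \eta_r=\lim_{n\to\infty}\sum_{j=1}^n\phi^{-j}u_{r-jP}\qquad(r=1,\dots,P)$$
exist in probability in $\overline{\mbR}$. For every $m\geq1$ they satisfy, almost surely,
\begin{equation}\label{eq:equiv}
\zeta=Z_m+\phi^{-m}\zeta\circ T^m,\qquad \eta_r\circ T^m=\Psi_m^{(r)}+\phi^{-m}\eta_r.
\end{equation}
Moreover $\phi^{-n}X_{nP+s}\to A_s(X_0+\zeta)$ in probability in $\overline{\mbR}$, for each $s\geq0$.
\end{proposition}

\noindent\textbf{Remarks}

\smallskip\noindent
1) By (\ref{eq:equiv}), the events $\{\zeta=\infty\}$ and $\{\eta_r=\infty\}$ are invariant. For an ergodic innovation, each has probability $0$ or $1$.

\smallskip\noindent
2) Almost surely on $\mcS$, all these series converge absolutely. This is clear for $\zeta$, and it follows from Lemma~\ref{lem:tanny} for $\eta_r$. The limits can also be finite when $\Prob[\mcS]=0$ (Example~1).

\smallskip\noindent
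3) We write $W=X_0+\zeta$. The event $\{W\neq0\}$ contains $\{\zeta=\infty\}$. It has probability one if, for instance, $X_0$ has no atom and is independent of the innovation.

\section{Least squares estimation: the exact conditions}\label{sect:lse}

For $r=1,\dots,P$ let
$$B_n^{(r)}=\sum_{j=0}^{n-1}X_{jP+r-1}^2,\qquad C_n^{(r)}=\sum_{j=0}^{n-1}X_{jP+r-1}u_{jP+r}.$$
The LSE of $a_r$ is
$$\what a_{n,r}=\frac{1}{B_n^{(r)}}\sum_{j=0}^{n-1}X_{jP+r-1}X_{jP+r}=a_r+\frac{C_n^{(r)}}{B_n^{(r)}},$$
with the convention $\what a_{n,r}=0$ when $B_n^{(r)}=0$. The scaled error is $E_n^{(r)}=\phi^n(\what a_{n,r}-a_r)$. We write $\what a_n$, $a$ and $E_n$ for the corresponding vectors in $\mbR^P$. We also put
$$\Delta_n=\frac{1}{|X_{nP}|}\Big(\sum_{k=1}^{nP}u_k^2\Big)^{1/2},$$
with $\Delta_n=\infty$ when $X_{nP}=0$. The first theorem needs neither mixing nor ergodicity.

\begin{theorem}\label{th:cons}
Let the innovation be periodically distributed.
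\begin{itemize}
\item[(i)] The events $\{\what a_n\to a\}$ and $\mcS\cap\{X_0+\zeta\neq0\}$ coincide up to a null set.
\item[(ii)] $\what a_n\to a$ in probability if and only if $\Delta_n\to0$ in probability.
\item[(iii)] Convergence of $\what a_n$ to $a$ in probability requires $\Prob[X_0+\zeta=0]=0$. Given this, condition {\rm(\textbf{S})} is sufficient for it, and is also necessary when $\zeta$ is almost surely finite.
\end{itemize}
\end{theorem}

We now come to the limiting distribution.

\begin{theorem}\label{th:law}
Let the innovation be periodically distributed, ergodic, and not almost surely zero. The following statements are equivalent.
\begin{itemize}
\item[(a)] $\phi^n(\what a_n-a)$ is bounded in probability and does not tend to $0$ in probability.
\item[(b)] Condition {\rm(\textbf{S})} holds, $\zeta,\eta_1,\dots,\eta_P$ are almost surely finite, and $\Prob[X_0+\zeta=0]=0$.
\end{itemize}
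If the innovation is mixing, in particular under {\rm(\textbf{M})}, they are also equivalent to:
\begin{itemize}
\item[(c)] $\phi^n(\what a_n-a)$ converges in distribution in $\mbR^P$, and the limit is not the point mass at $0$.
\end{itemize}
In that case
\begin{equation}\label{eq:law}
\lim_{n\to\infty}\mcL\big[\phi^n(\what a_n-a)\big]=\mcL\left[\frac{(\phi^2-1)\,\zeta_r^*}{A_{r-1}(X_0+\zeta)}:r=1,\dots,P\right],
\end{equation}
where $(\zeta_1^*,\dots,\zeta_P^*)$ has the law of $(\eta_1,\dots,\eta_P)$ and is independent of $(X_0,\zeta)$.
\end{theorem}

\noindent\textbf{Remarks}

\smallskip\noindent
1) With a logarithmic moment, $\Prob[\mcS]=1$ and (b) reduces to $\Prob[X_0+\zeta=0]=0$. Thus Theorems~\ref{th:cons} and~\ref{th:law} contain Theorem~1 of Dehay (2015).

\smallskip\noindent
2) If $\what a_n\to a$ almost surely, then (b) holds, by Theorem~\ref{th:cons}(i) and Remark~2 of Section~\ref{sect:model}. So for a mixing innovation, strong consistency alone implies (\ref{eq:law}). The converse fails for a 2-dependent innovation (Example~1).

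\smallskip\noindent
3) No requirement in (b) can be dropped (Examples~1 and~2). Also, (b) imposes no rate of decay on the marginal tails (Example~3).

\section{Estimation without a logarithmic moment}\label{sect:heavy}

In Examples 1 and 3 the large values of the innovation come in clusters. We now exclude clusters by the following condition, a variant for unequal levels of the condition $D'$ of Leadbetter et al. (1983).

\medskip\noindent
(\textbf{D})\quad \emph{For every $\varepsilon>0$ there is $\delta>0$ such that, for every finite set $I\subset\mbZ$ and all levels $x_k\in[0,\infty]$ with $\sum_{k\in I}\Prob[|u_k|>x_k]\leq\delta$,}
$$\Prob\big[\,|u_k|>x_k\mbox{ for some }k\in I\,\big]\geq(1-\varepsilon)\sum_{k\in I}\Prob\big[|u_k|>x_k\big].$$

By Bonferroni's inequality, (\textbf{D}) holds for every independent innovation. More generally, it holds if there is a constant $\kappa$ with
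$$\Prob[|u_i|>x,\ |u_j|>y]\leq\kappa\,\Prob[|u_i|>x]\,\Prob[|u_j|>y]$$
for all $i\neq j$ and all $x,y$. Example~4 gives another dependent class. The next theorem assumes no regularity of the tails.

\begin{theorem}\label{th:rate}
Assume {\rm(\textbf{M})}, {\rm(\textbf{D})} and $\int_0^\infty G=\infty$. Then $\zeta=\infty$ almost surely, $\Prob[\what a_n\to a]=0$, and the statements (a), (b), (c) of Theorem~\ref{th:law} are false. Nevertheless
\begin{equation}\label{eq:rate}
\lim_{t\downarrow0}\ \limsup_{n\to\infty}\ \Prob\Big[\max_r|\what a_{n,r}-a_r|>e^{-tn}\Big]=0.
\end{equation}
\end{theorem}

Hence, under (\textbf{M}), (\textbf{D}) and $\Prob[X_0+\zeta=0]=0$, the LSE is always weakly consistent, and each conclusion of Dehay's theorem is equivalent to the logarithmic moment.

To obtain limiting distributions we suppose that the seasons have comparable tails:

\medskip\noindent
(\textbf{B})\quad \emph{$G_r(x)/G(x)\to p_r>0$ as $x\to\infty$, for $r=1,\dots,P$.}

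\medskip\noindent
This is no restriction when $P=1$. The first regime lies just beyond the logarithmic moment. Put
$$H(x)=\mathrm{sgn}(x)\,\exp\Big(\frac1\lambda\int_0^{|x|}G(y)\,dy\Big).$$

\begin{theorem}\label{th:mid}
Assume {\rm(\textbf{M})}, {\rm(\textbf{D})}, {\rm(\textbf{B})}, $\int_0^\infty G=\infty$ and $xG(x)\to0$. Let $p_0=1$, and let $V_0,\dots,V_P$ be independent with $\Prob[V_s\leq v]=v^{p_s}$ for $0\leq v\leq1$. Then, jointly in $r=1,\dots,P$,
$$\frac{H\big(\log|\phi^n(\what a_{n,r}-a_r)|\big)}{H(n)}\ \longrightarrow\ V_r\ind_{\{V_r>V_0\}}-V_0\ind_{\{V_r<V_0\}}\qquad\mbox{in distribution.}$$
\end{theorem}

The limit (\ref{eq:law}) depends on the law of the innovation, whereas this one depends only on the weights $p_r$. For $P=1$ it has density $|v|$ on $[-1,1]$. The theorem also shows that
$$\Prob\big[|\phi^n(\what a_{n,r}-a_r)|>K\big]\to\frac{p_r}{1+p_r}\qquad\mbox{for every }K\in(0,\infty).$$
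So the mass of the scaled error splits between $0$ and $\infty$.

In the second regime the tail is heavier, and the exponent of the rate of convergence becomes random.

\begin{theorem}\label{th:rv}
Assume {\rm(\textbf{M})}, {\rm(\textbf{D})} and {\rm(\textbf{B})}. Let $G$ be regularly varying with index $-\gamma$, where $0<\gamma\leq1$. Choose $b_n$ with $nG(b_n)\to1$, and assume that $\lambda n/b_n\to\theta\in[0,\infty)$. Let $\{(t_i,x_i,s_i)\}$ be a Poisson process on $[0,1]\times(0,\infty)\times\{1,\dots,P\}$ with intensity $p_s\,\gamma x^{-\gamma-1}\,dt\,dx$, and put
$$Q=\sup_i\{x_i+\theta(1-t_i)\},\qquad R_r=\sup_{t_i<t_j,\ s_j=r}\{x_i+x_j+\theta(t_j-t_i)\}.$$
Then, jointly in $r=1,\dots,P$,
$$b_n^{-1}\log|\what a_{n,r}-a_r|\ \longrightarrow\ R_r-2Q\qquad\mbox{in distribution,}$$
and $-\infty<R_r-2Q<0$ almost surely.
\end{theorem}

If $xG(x)\to\beta\in(0,\infty)$, one can take $b_n=\beta n$ and $\theta=\lambda/\beta$. If $xG(x)\to\infty$, then $\theta=0$. For $\theta=0$ and $P=1$ the limit is $\Gamma_2^{-1/\gamma}-\Gamma_1^{-1/\gamma}$, where $\Gamma_1<\Gamma_2$ are the first two points of a unit rate Poisson process on $(0,\infty)$.

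\section{Examples}\label{sect:ex}

In the first three examples $P=1$ and, unless stated otherwise, $X_0=0$. The variables $\epsilon_k$ are independent with a common continuous law, and $g(x)=\Prob[\log|\epsilon_0|>x]$. All four examples satisfy (\textbf{M}).

\medskip\noindent
\textbf{Example 1.} Let $u_k=\epsilon_k-(\phi+\phi^{-1})\epsilon_{k-1}+\epsilon_{k-2}$. Both discounted sums telescope, and whatever the law of $\epsilon_0$,
$$\zeta=\phi^{-1}\epsilon_{-1}-\epsilon_0\neq0,\qquad \eta_1=\phi^{-1}\epsilon_0-\epsilon_{-1}\qquad\mbox{a.s.}$$
For large $x$ we have $\frac12g(x+c)\leq G(x)\leq3g(x-c)$, and the variables $u_{3k}$ are independent. Therefore (\textbf{S}) holds if and only if $xg(x)\to0$. Also $\Prob[\mcS]$ equals $1$ or $0$ according as $\int_0^\infty g$ is finite or infinite. Theorems~\ref{th:cons} and~\ref{th:law} give the following.

\begin{center}\footnotesize
\begin{tabular}{|l|ccc|}
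\hline
&strong consistency&weak consistency&limit (\ref{eq:law})\\
\hline
$\int_0^\infty g<\infty$&yes&yes&yes\\
$\int_0^\infty g=\infty$ and $xg(x)\to0$&no&yes&yes\\
$\limsup xg(x)>0$&no&no&no\\
\hline
\end{tabular}
\end{center}

\noindent
The second row occurs for $g(x)\sim1/(x\log x)$. The third row shows that (\textbf{S}) cannot be omitted from (b), and that (\ref{eq:rate}) fails without (\textbf{D}). In the first row, the choice $X_0=-\zeta$ would violate only the last requirement of (b).

\medskip\noindent
\textbf{Example 2.} Let $g$ be as in the second row, so that (\textbf{S}) holds for both innovations below. If $u_k=\epsilon_k-\phi\epsilon_{k-1}$, then $\zeta=-\epsilon_0$ and
$$\Psi_n^{(1)}=(1-\phi^2)\sum_{j=1}^n\phi^{-j}\epsilon_{n+1-j}+O_\Prob(1).$$
Lemma~\ref{lem:max}, applied to $\{\epsilon_k\}$, gives $\eta_1=\infty$, and Lemma~\ref{lem:ratio} gives $|E_n|\to\infty$ in probability. If $u_k=\epsilon_k-\phi^{-1}\epsilon_{k-1}$, the same argument gives $\eta_1=\phi^{-1}\epsilon_0$, $\zeta=\infty$ and $E_n\to0$ in probability.

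\medskip\noindent
\textbf{Example 3.} Let $\pi$ be any probability on $\mbN$ with full support. Let $\{J_k\}$ be the stationary lazy Metropolis chain with nearest neighbour steps and invariant law $\pi$. It is irreducible and aperiodic, hence strongly mixing (Bradley 2005). Put $u_k=e^{J_k}\epsilon_k$, with $\{\epsilon_k\}$ standard Gaussian and independent of the chain.

Since $J_k\leq J_0+k$, Lemma~\ref{lem:tanny} gives $\Prob[\mcS]=1$. Given the chain, $\zeta$ is a nondegenerate Gaussian variable. So the LSE is strongly consistent and (\ref{eq:law}) holds. Yet $G(x)\geq\Prob[|\epsilon_0|>1]\,\pi((x,\infty))$, which can tend to zero as slowly as we like.

\medskip\noindent
\textbf{Example 4.} Let $u_k=f_k(Y_k)$, where the $f_k$ are measurable, $f_{k+P}=f_k$, and $\{Y_k\}$ is a stationary standard Gaussian ARMA sequence with autocorrelations $\varrho_h$. The marginal laws of $u_1,\dots,u_P$ are then arbitrary. We check (\textbf{D}).

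Take events $F_k\in\sigma(Y_k)$ with probabilities $q_k$ and $\sum q_k=q<1$. Gebelein's inequality and Gaussian hypercontractivity (see Janson 1997) bound $\Prob[F_k\cap F_{k+h}]$ by $q_kq_{k+h}+|\varrho_h|(q_kq_{k+h})^{1/2}$ and by $(q_kq_{k+h})^{1/(1+|\varrho_h|)}$ respectively. Hence
$$\sum_{i<j}\Prob[F_i\cap F_j]\leq q^2+q\sum_{h\geq1}\min\big\{|\varrho_h|,\ q^{(1-|\varrho_h|)/(1+|\varrho_h|)}\big\}.$$
By dominated convergence this is $o(q)$ as $q\to0$, and Bonferroni's inequality gives (\textbf{D}).

\section*{Conclusion}

For a mixing innovation with $X_0+\zeta\neq0$ almost surely, strong consistency of the LSE is equivalent to almost sure subexponential growth of the innovation. The ratio limit is equivalent to subexponential growth in probability together with convergence in probability of the discounted sums to finite limits. Under (\textbf{M}) and (\textbf{D}) both properties reduce to the logarithmic moment, and beyond that moment the fluctuations of the error are described on a logarithmic scale. We have not identified such logarithmic limits for clustered innovations or for tails outside Theorems~\ref{th:mid} and~\ref{th:rv}, and we have not treated models of higher order.

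\section*{Appendix}

We often use the following consequence of stationarity: if $Y$ is a real measurable function of $u$, then $Y\circ T^n=O_\Prob(1)$. The abbreviation w.h.p. means ``with probability tending to one as $n\to\infty$''.

\subsubsection*{Proof of Proposition~\ref{prop:dich}}

The laws of $(u,Z_n)$ on $\mbR^\mbZ\times\overline{\mbR}$ are tight. So every subsequence has a further subsequence $\{n_i\}$ along which they converge to the law of a pair $(u,\chi)$, which we realize on an extension of the probability space. The first marginal is fixed, and measurable functions of $u$ can be approximated in probability by continuous ones. Hence $(Y,Z_{n_i})\to(Y,\chi)$ in distribution for every real measurable function $Y$ of $u$.

Fix $m$. Using (\ref{eq:cocycle}) twice,
$$Z_n-Z_m=\phi^{-m}Z_n\circ T^m-\phi^{-n}Z_m\circ T^n.$$
The last term tends to $0$ in probability. Taking the limit along $\{n_i\}$, we find that $\chi-Z_m$ has the same law as $\phi^{-m}\chi$. Thus, for $\varepsilon>0$,
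$$\Prob\big[\chi\neq\infty,\ |\chi-Z_m|>\varepsilon\big]=\Prob\big[\chi\neq\infty,\ |\chi|>\varepsilon|\phi|^m\big]\longrightarrow0\qquad(m\to\infty).$$
Let $w=\Prob[\chi\neq\infty\mid u]$ and $\Gamma=\{w>0\}$. It follows that $\Esp[w\ind_{\{|Z_m-Z_{m'}|>2\varepsilon\}}]\to0$ as $m,m'\to\infty$. So on $\Gamma$ the \emph{whole} sequence $\{Z_m\}$ converges in probability to a finite limit. On the complement of $\Gamma$ we have $\chi=\infty$, and the choice $Y=\ind_\Gamma$ shows that $|Z_{n_i}|\to\infty$ in probability there.

These two properties force $\Gamma$ to be the same, up to a null set, for all extracted subsequences. Therefore $|Z_n|\to\infty$ in probability outside $\Gamma$, and $\zeta$ exists.

The partial sums defining $\eta_r$ satisfy (\ref{eq:cocycle}) with $T^{-1}$ in place of $T$, so the same proof applies to them. Letting $n\to\infty$ in these two relations gives (\ref{eq:equiv}). Finally $\phi^{-n}X_{nP+s}=A_sW_n+O_\Prob(|\phi|^{-n})$. \hfill$\Box$

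\subsubsection*{Proof of Theorem~\ref{th:cons}}

The first lemma is known (see Tanny 1974). We include its short proof.

\begin{lemma}\label{lem:tanny}
Let $f$ be a finite nonnegative measurable function of $u$. Almost surely on the event $\{\limsup_n n^{-1}f\circ T^n<\infty\}$, both $n^{-1}f\circ T^n$ and $n^{-1}f\circ T^{-n}$ tend to $0$ as $n\to\infty$.
\end{lemma}

\begin{proof}
Fix an integer $K$ and work on the invariant event where the upper limit is less than $K$. There $h=\sup_{n\geq0}(f\circ T^n-Kn)$ is finite, $h\geq f$, and $h\circ T-h\leq K$. Apply Birkhoff's theorem, for $T$ and for $T^{-1}$, to the function $h\circ T-h$, which is bounded above. It shows that the sequences $n^{-1}(h\circ T^{\pm n}-h)$ converge almost surely in $[-\infty,\infty]$. They tend to $0$ in probability, so the limits are $0$.
\end{proof}

The second lemma is deterministic. Its part (ii) is the source of the necessity statements: consistency of the LSE forces the sums of squares to grow geometrically.

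\begin{lemma}\label{lem:det}
(i) There is $c_0>0$, depending only on $a$, such that $\Delta_n\leq1/c_0$ implies $\max_r|\what a_{n,r}-a_r|\leq c_0\Delta_n$.

\noindent(ii) For all $n$ and $r$,
$$B_{n+1}^{(r)}\ \geq\ \Big(\prod_{s<r}\what a_{n+1,s}^{\,2}\prod_{s\geq r}\what a_{n,s}^{\,2}\Big)\,B_n^{(r)}.$$
\end{lemma}

\begin{proof}
(i) Let $\sigma^2=\sum_{k=1}^{nP}u_k^2$. Iterating (\ref{model}) at most $P$ times gives $|X_{nP}|\leq c(|X_{(n-1)P+r-1}|+\sigma)$. If $\Delta_n\leq1/(2c)$, then
$$(B_n^{(r)})^{1/2}\geq|X_{(n-1)P+r-1}|\geq|X_{nP}|/(2c)>0.$$
By the Cauchy--Schwarz inequality, $|\what a_{n,r}-a_r|\leq\sigma(B_n^{(r)})^{-1/2}\leq2c\Delta_n$.

(ii) The same inequality gives $\what a_{n,s}^{\,2}B_n^{(s)}\leq\sum_{j=0}^{n-1}X_{jP+s}^2$. The right side equals $B_n^{(s+1)}$ if $s<P$, and is at most $B_{n+1}^{(1)}$ if $s=P$. Apply this $P$ times in succession.
\end{proof}

Put $\rho=|\phi|^{-3/2}\in(\phi^{-2},1)$. When the LSE is consistent, the product in part (ii) tends to $\phi^2$. Moreover $\what a_{n,r}\neq0$ implies $B_n^{(r)}>0$. Therefore
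\begin{equation}\label{eq:geom}
0<B_n^{(r)}\leq\rho B_{n+1}^{(r)}\qquad(r=1,\dots,P)
\end{equation}
holds for all large $n$ on the event $\{\what a_n\to a\}$. It holds w.h.p. if $\what a_n\to a$ in probability.

\begin{proof}[Proof of Theorem~\ref{th:cons}]
1) \emph{Sufficiency.} We have $\Delta_n\leq\sqrt{nP}\,N_n|\phi|^{-n}/|W_n|$ when $W_n\neq0$. Also $W_n\to W$ in probability, and almost surely on $\mcS$. So Lemma~\ref{lem:det}(i) gives the sufficiency statements in (i), (ii) and (iii).

\smallskip
2) \emph{Necessity in (i).} Work on $\{\what a_n\to a\}$. By (\ref{eq:geom}), for large $n$,
$$X_{nP+r-1}^2=B_{n+1}^{(r)}-B_n^{(r)}\geq(1-\rho)B_{n+1}^{(r)}>0.$$
Since $C_n^{(r)}=o(B_n^{(r)})$, we also have
$$X_{nP+r-1}u_{nP+r}=C_{n+1}^{(r)}-C_n^{(r)}=o\big(B_{n+1}^{(r)}\big).$$
Hence $u_k/X_{k-1}\to0$, that is, $X_k/X_{k-1}-a_k\to0$. This gives $k^{-1}\log|X_k|\to\lambda/P$, and so $\limsup k^{-1}\log^+|u_k|<\infty$. By Lemma~\ref{lem:tanny} with $f=\log^+N_1$, the event $\mcS$ occurs, apart from a null set.

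On $\mcS\cap\{W=0\}$ we have $X_{nP}=-\sum_{k\geq1}u_{nP+k}/A_k$ almost surely, and $|u_k|=O(e^{\delta k})$ for every $\delta>0$. There $\limsup n^{-1}\log|X_{nP}|\leq0$, which is incompatible with the growth just obtained. This proves (i).

\smallskip
3) \emph{Necessity of $W\neq0$.} From now on assume that $\what a_n\to a$ in probability. Let $B_n=\sum_rB_n^{(r)}=\sum_{k=0}^{nP-1}X_k^2$. By (\ref{eq:geom}), w.h.p. $B_n\leq\rho B_{n+1}$, and then
\begin{equation}\label{eq:BX}
(1-\rho)B_{n+1}\leq\sum_{s=0}^{P-1}X_{nP+s}^2\leq cX_{nP}^2+c\sum_{s=1}^{P}u_{nP+s}^2.
\end{equation}
On $\{W=0\}$, relation (\ref{eq:equiv}) gives $X_{nP}=-\zeta\circ T^n$. Thus
$$\Prob[W=0,\ |X_{nP}|>K]\leq\Prob[K<|\zeta|<\infty].$$
By (\ref{eq:BX}), the nondecreasing sequence $B_n\ind_{\{W=0\}}$ is bounded in probability. It therefore has an almost surely finite limit $B_\infty$, and $B_\infty\leq\rho B_\infty$. So all the $B_n$ vanish on $\{W=0\}$. By (\ref{eq:geom}), $\Prob[W=0]=0$.

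\smallskip
4) \emph{Necessity in (ii).} By step 3, $|X_{nP}|\to\infty$ in probability. Fix $m\geq1$. From $u_k^2\leq c(X_k^2+X_{k-1}^2)$, (\ref{eq:geom}) and (\ref{eq:BX}) we get, w.h.p.,
$$\sum_{k=1}^{nP}u_k^2\leq cB_{n+1-m}+\sum_{k=(n+1-m)P}^{nP}u_k^2\leq c\rho^mX_{nP}^2+O_\Prob(1),$$
where $c$ does not depend on $m$. Hence $\Delta_n^2\leq c\rho^m+o_\Prob(1)$. As $m$ is arbitrary, $\Delta_n\to0$ in probability.

\smallskip
5) \emph{Necessity of {\rm(\textbf{S})}.} If $\zeta$ is almost surely finite, then $W_n=O_\Prob(1)$. Since $N_n\leq\Delta_n|\phi|^n|W_n|$ w.h.p., we have $\Prob[N_n>|\phi|^n]\to0$. Fix an integer $L$ and let $h=\lceil n/L\rceil$. Covering the sample by $L$ blocks of $h$ periods, stationarity gives
$$\Prob[\log N_n>\lambda h]\leq L\,\Prob[N_h>|\phi|^h]\to0.$$
As $L$ is arbitrary, (\textbf{S}) holds.
\end{proof}

\subsubsection*{Proof of Theorem~\ref{th:law}}

The following approximation remains valid when the discounted sums tend to infinity.

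\begin{lemma}\label{lem:ratio}
If {\rm(\textbf{S})} holds and $\Prob[W=0]=0$, then
$$E_n^{(r)}=\frac{(\phi^2-1)\Psi_n^{(r)}}{A_{r-1}W_n}+o_\Prob\big(|\phi|^{-n/2}\big).$$
\end{lemma}

\begin{proof}
Let $K_n=1+|X_0|+N_n$. For $0\leq k\leq nP$ we have $X_k-A_kW_n=-\sum_{i=k+1}^{nP}(A_k/A_i)u_i$. By (\ref{eq:A}), the quantities $|X_k-A_kW_n|$, $|W_n|$ and $|\Psi_n^{(r)}|$ are all at most $cK_n$. Substituting in the definitions of $C_n^{(r)}$ and $B_n^{(r)}$ gives
$$\big|\phi^{-n}C_n^{(r)}-A_{r-1}W_n\Psi_n^{(r)}\big|\leq cn|\phi|^{-n}K_n^2,\qquad
\Big|\phi^{-2n}B_n^{(r)}-\frac{A_{r-1}^2W_n^2}{\phi^2-1}\Big|\leq c|\phi|^{-n}K_n^2.$$
By (\textbf{S}), $\log K_n=o_\Prob(n)$. By Proposition~\ref{prop:dich}, $W_n\neq0$ w.h.p. and $1/W_n=O_\Prob(1)$. Taking the quotient gives the claim, with a remainder $O_\Prob(n|\phi|^{-n}K_n^3)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:law}]
1) \emph{(a) implies (b).} Under (a), $\what a_n\to a$ in probability, so (\ref{eq:geom}) holds w.h.p. We have $C_{n+1}^{(r)}=C_n^{(r)}+X_{nP+r-1}u_{nP+r}$ and $B_{n+1}^{(r)}\geq X_{nP+r-1}^2$. Therefore, w.h.p.,
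$$|E_{n+1}^{(r)}|\leq|\phi|^{-1/2}|E_n^{(r)}|+\frac{|\phi|\,|u_{nP+r}|}{|\phi^{-n}X_{nP+r-1}|}.$$
Suppose that $\zeta=\infty$ almost surely. By Proposition~\ref{prop:dich} the last term is $o_\Prob(1)$. So for each fixed $m$,
$$|E_{n+m}^{(r)}|\leq|\phi|^{-m/2}|E_n^{(r)}|+o_\Prob(1).$$
As $\{E_n\}$ is bounded in probability and $m$ is arbitrary, $E_n\to0$ in probability, contrary to (a). By ergodicity, $\zeta$ is almost surely finite.

Theorem~\ref{th:cons}(iii) now gives (\textbf{S}) and $\Prob[W=0]=0$. Lemma~\ref{lem:ratio} then shows that $\Psi_n^{(r)}=O_\Prob(1)$. This variable has the law of the $n$th partial sum defining $\eta_r$, so $\eta_r$ is almost surely finite.

\smallskip
2) \emph{(b) implies (a).} By Lemma~\ref{lem:ratio} and (\ref{eq:equiv}),
\begin{equation}\label{eq:rep}
E_n^{(r)}=\frac{(\phi^2-1)\,\eta_r\circ T^n}{A_{r-1}W}+o_\Prob(1).
\end{equation}
This is bounded in probability. If $E_n\to0$ in probability, then every $\eta_r$ vanishes almost surely. By (\ref{eq:equiv}), so does $u_r=\phi\,\eta_r\circ T-\eta_r$, which was excluded.

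\smallskip
3) \emph{The mixing case.} Clearly (c) implies (a). Assume (b) and let $\eta=(\eta_1,\dots,\eta_P)$. For bounded continuous $f$ and $g$, mixing gives
$$\Esp\big[f(W)\,g(\eta\circ T^n)\big]=\Esp\big[\Esp[f(W)\mid u]\ g(\eta\circ T^n)\big]\to\Esp[f(W)]\,\Esp[g(\eta)].$$
So $(W,\eta\circ T^n)$ converges in distribution to $(W,\zeta^*)$. Now (\ref{eq:rep}) and the continuous mapping theorem give (\ref{eq:law}). By step 2 the limit is not the point mass at $0$.
\end{proof}

\subsubsection*{Proof of Theorem~\ref{th:rate}}

Conditions (\textbf{M}) and (\textbf{D}) are assumed in the rest of the Appendix.

\begin{lemma}\label{lem:poisson}
For $1\leq k\leq nP$ let $F'_{n,k}=\{|u_k|>x_{n,k}\}$, where $x_{n,k}\in[0,\infty]$. Assume that $\pi_n=\max_k\Prob[F'_{n,k}]\to0$ and that $\sum_k\Prob[F'_{n,k}]\leq\Lambda<\infty$ for all $n$. Let $F_{n,k}\in\sigma(u_k)$ be contained in $F'_{n,k}$, and put $D_n=\sum_k\ind_{F_{n,k}}$. If $\Esp D_n\to\tau$, then
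$$\Prob[D_n=0]\to e^{-\tau}\qquad\mbox{and}\qquad\limsup_n\Prob[D_n\geq2]\leq\tau^2/2.$$
\end{lemma}

\begin{proof}
Fix $\varepsilon>0$ and take $\delta\leq\varepsilon$ as in (\textbf{D}). For a set $I$ of indices, let $D_I\leq D'_I$ count the events $F_{n,k}$ and $F'_{n,k}$, $k\in I$, that occur. Once $\pi_n\leq\delta/2$, we can cut $\{1,\dots,nP\}$ into at most $L=2\Lambda/\delta+1$ intervals $I$ with $\Esp D'_I\leq\delta$. By (\textbf{D}),
$$0\leq\Esp D_I-\Prob[D_I\geq1]=\Esp(D_I-1)^+\leq\Esp(D'_I-1)^+\leq\varepsilon\,\Esp D'_I.$$
Hence $|\Prob[D_I=0]-e^{-\Esp D_I}|\leq2\varepsilon\,\Esp D'_I$, and
$$\Big|\prod_I\Prob[D_I=0]-e^{-\Esp D_n}\Big|\leq2\varepsilon\Lambda.$$
Deleting the last $q$ indices of each interval and applying (\textbf{M}) gives
$$\Big|\Prob[D_n=0]-\prod_I\Prob[D_I=0]\Big|\leq2Lq\pi_n+L\alpha(q).$$
Let $n\to\infty$, then $q\to\infty$, then $\varepsilon\to0$. This proves the first claim. The second follows from $\Prob[D_n\geq2]\leq\Esp D_n-\Prob[D_n\geq1]$ and $\tau-1+e^{-\tau}\leq\tau^2/2$.
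\end{proof}

\begin{lemma}\label{lem:max}
Let either $\Sigma_n=Z_n$ and $\int_0^\infty G=\infty$, or $\Sigma_n=\Psi_n^{(r)}$ and $\int_0^\infty G_r=\infty$. Let $e^{M_n}$ be the largest modulus of a term of the sum $\Sigma_n$. Then $M_n\to+\infty$ and $|\Sigma_n|e^{-M_n}\to1$ in probability.
\end{lemma}

\begin{proof}
1) \emph{Levels.} In both cases the terms can be labelled $Y_{j,s}$, with $0\leq j<n$ and $s$ in a fixed set of seasons. Each is a multiple of a different $u_k$, and $Y_{j,s}$ has the law of $d_s\phi^{-j}u_s$ for a constant $d_s\neq0$. Put
$$\widetilde G(x)=\sum_s\Prob[\log|d_su_s|>x],\qquad\Lambda_n(x)=\sum_{j=0}^{n-1}\widetilde G(x+\lambda j).$$
Then $\Lambda_n(x)$ is the expected number of the values $\log|Y_{j,s}|$ that exceed $x$. By assumption $\Lambda_n(x)\to\infty$ for each $x$. So for $\tau>0$ the level $z_n(\tau)=\inf\{x:\Lambda_n(x)\leq\tau\}$ tends to $+\infty$. We have $\Lambda_n(z_n(\tau)+1)\leq\tau<\Lambda_n(z_n(\tau)-1)$, and by telescoping, $0\leq\Lambda_n(x)-\Lambda_n(x+\lambda)\leq\widetilde G(x)$. It follows that
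\begin{equation}\label{eq:flat}
\Lambda_n(z_n(\tau)+K)\to\tau\qquad\mbox{for every }K\in\mbR.
\end{equation}
Fix $\tau$ and write $z_n=z_n(\tau)$. Lemma~\ref{lem:poisson} applies to the events $\{\log|Y_{j,s}|>z_n\}$ and gives $\Prob[M_n\leq z_n]\to e^{-\tau}$. As $\tau$ is arbitrary, $M_n\to+\infty$ in probability.

\smallskip
2) \emph{The terms below the level are negligible.} For $v\geq0$,
$$\sum_{j\geq0}v|\phi|^{-j}\ind_{\{v|\phi|^{-j}\leq1\}}\leq c\min(v,1).$$
Hence
$$\Esp\sum_{j,s}e^{-z_n}|Y_{j,s}|\ind_{\{\log|Y_{j,s}|\leq z_n\}}\leq c\sum_s\Esp\min\big(e^{-z_n}|d_su_s|,1\big)\to0.$$

3) \emph{The terms above the level are well separated.} Fix $K>0$ and an integer $L$, and put $z_n(0)=+\infty$. Suppose that two terms have logarithmic moduli that exceed $z_n$ and differ by at most $K$. Then both of these lie in one of the intervals
$$\big(\,z_n(l\tau/L),\ z_n((l-1)\tau/L)+K\,\big],\qquad l=1,\dots,L.$$
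By (\ref{eq:flat}), the expected number of values in each interval tends to $\tau/L$. By Lemma~\ref{lem:poisson}, the probability that such a pair exists has upper limit at most $\tau^2/(2L)$. As $L$ is arbitrary, it tends to $0$.

Thus, outside an event of probability $e^{-\tau}+o(1)$, the moduli of all the terms other than the largest sum to at most $e^{M_n}\{(e^K-1)^{-1}+o_\Prob(1)\}$. Since $K$ and $\tau$ are arbitrary, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:rate}]
Lemma~\ref{lem:max} gives $\zeta=\infty$ almost surely, and so $\Prob[\mcS]=0$. The negative statements follow from Theorems~\ref{th:cons} and~\ref{th:law}.

For (\ref{eq:rate}), we first show that the largest innovation is unlikely to occur only near the end of the sample. Fix $\varepsilon\in(0,1)$ and $L\geq2$, and let $h=\lfloor n/(2L)\rfloor$. For $l=0,\dots,L-1$ put
$$U_l=\max\big\{|u_k|:(n-(2l+1)h)P<k\leq(n-2lh)P\big\}.$$
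These maxima have the same law, and their blocks are separated by gaps of length $hP$. Choose $z$, depending on $n$, with $\Prob[U_0>z]\leq\varepsilon\leq\Prob[U_0\geq z]$. Then
$$\Prob\Big[U_0>\max_{l\geq1}U_l\Big]\leq\Prob[U_0>z]+\Prob\Big[\max_{l\geq1}U_l<z\Big]\leq\varepsilon+(1-\varepsilon)^{L-1}+L\alpha(hP).$$
Outside this event, $N_n=|u_k|$ for some $k\leq(n-h)P$.

By Lemma~\ref{lem:max}, w.h.p. $|W_n|\geq\frac12\max_{1\leq i\leq nP}|u_i/A_i|>0$. When both properties hold, (\ref{eq:A}) gives $|X_{nP}|\geq c^{-1}|\phi|^hN_n$, and so $\Delta_n\leq c\sqrt n\,|\phi|^{-h}$. By Lemma~\ref{lem:det}(i), the upper limit in (\ref{eq:rate}) is at most $\varepsilon+(1-\varepsilon)^{L-1}$ whenever $t<\lambda/(2L)$. Let $L\to\infty$ and then $\varepsilon\to0$.
\end{proof}

\subsubsection*{Proof of Theorem~\ref{th:mid}}

1) \emph{Reduction to maxima.} Put
$$M_n^{(0)}=\max_{1\leq k\leq nP}\log|u_k/A_k|,\qquad M_n^{(r)}=\max_{1\leq j\leq n}\log|\phi^{-j}u_{(n-j)P+r}|.$$
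By (\textbf{B}), every $G_r$ has an infinite integral. So these maxima tend to $+\infty$ in probability by Lemma~\ref{lem:max}. They are $o_\Prob(n)$, because $xG(x)\to0$ implies (\textbf{S}). Lemma~\ref{lem:ratio} applies, as $W=\infty$. By Lemma~\ref{lem:max}, its main term has modulus $\exp(M_n^{(r)}-M_n^{(0)}+O_\Prob(1))$. This is $e^{o_\Prob(n)}$, so it dominates the remainder. Therefore
\begin{equation}\label{eq:diff}
\log|E_n^{(r)}|=M_n^{(r)}-M_n^{(0)}+O_\Prob(1).
\end{equation}

2) \emph{Joint limit of the maxima.} On $(0,\infty)$ the function $H$ is continuous and strictly increasing to infinity. It is slowly varying, since $xG(x)\to0$. For $t>0$ and large $n$, define $y_n(t)>0$ by $H(y_n(t))=e^{-t}H(n)$. Then $y_n(t)\to\infty$ and $y_n(t)\leq n$, so that $H(y_n(t)+\lambda n)/H(n)\to1$. By monotonicity of $G_r$ and (\textbf{B}), for every constant $d$,
\begin{equation}\label{eq:mass}
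\sum_{j=0}^{n-1}G_r\big(y_n(t)+\lambda j+d\big)=\frac1\lambda\int_{y_n(t)}^{y_n(t)+\lambda n}G_r(x)\,dx+o(1)\longrightarrow p_rt.
\end{equation}

Fix $t_0,\dots,t_P>0$. The event $\{M_n^{(s)}\leq y_n(t_s),\ s=0,\dots,P\}$ says that no $\log|u_{jP+r}|$, for $0\leq j<n$ and $1\leq r\leq P$, exceeds the smaller of the two levels
$$y_n(t_0)+\lambda j+\log|A_r|\qquad\mbox{and}\qquad y_n(t_r)+\lambda(n-j).$$
The probability of exceeding the smaller level is the sum of the two exceedance probabilities, minus the probability of exceeding the larger level. For large $n$ the larger level is at least $\lambda n/2$, and $nG(\lambda n/2)\to0$. So by (\ref{eq:mass}) the expected number of exceedances tends to $\sum_{s=0}^Pp_st_s$. By Lemma~\ref{lem:poisson}, the probability of the event tends to $\prod_se^{-p_st_s}$. This proves that
\begin{equation}\label{eq:V}
\big(H(M_n^{(s)})/H(n)\big)_{0\leq s\leq P}\longrightarrow(V_s)_{0\leq s\leq P}\qquad\mbox{in distribution.}
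\end{equation}

3) \emph{Conclusion.} Let $\overline M$ be the larger of $M_n^{(r)}$ and $M_n^{(0)}$. Almost surely $V_r$ and $V_0$ are positive and distinct. Since $H$ is slowly varying, (\ref{eq:V}) shows that w.h.p. the smaller of the two maxima is less than $\overline M/2$. By (\ref{eq:diff}), w.h.p. $\log|E_n^{(r)}|$ has the sign of $M_n^{(r)}-M_n^{(0)}$, and its modulus lies between $\overline M/3$ and $2\overline M$. Slow variation then gives
$$H\big(\log|E_n^{(r)}|\big)=\mathrm{sgn}\big(M_n^{(r)}-M_n^{(0)}\big)\,H(\overline M)\,(1+o_\Prob(1)).$$
The theorem follows from (\ref{eq:V}) and the continuous mapping theorem. \hfill$\Box$

\subsubsection*{Proof of Theorem~\ref{th:rv}}

1) \emph{Convergence of point processes.} Put $v_0=X_0$ and $v_k=u_k$ for $k\geq1$. For $0\leq k\leq nP$ let $t_{n,k}=k/(nP)$ and $x_{n,k}=b_n^{-1}\log^+|v_k|$. Let $s(k)\in\{1,\dots,P\}$ be the season of $k$. Let $\nu_n$ be the point process on $[0,1]\times(0,\infty]\times\{1,\dots,P\}$ formed by the points $(t_{n,k},x_{n,k},s(k))$ with $k\geq1$ and $x_{n,k}>0$. Let $\nu$ be the Poisson process of the theorem.

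Since $nG_s(b_nx)\to p_sx^{-\gamma}$, the mean measures of $\nu_n$ converge to that of $\nu$ on rectangles bounded away from $x=0$. For a finite union $U$ of such rectangles, Lemma~\ref{lem:poisson} gives $\Prob[\nu_n(U)=0]\to\Prob[\nu(U)=0]$. As $\nu$ is simple, these two facts imply $\nu_n\to\nu$ in distribution, by Kallenberg's criterion (Resnick 1987, Proposition 3.22). Also $x_{n,0}\to0$.

By Skorokhod's representation theorem we may replace $(v_0,\dots,v_{nP})$, for each $n$, by a copy such that these convergences hold almost surely. This does not change the law of $\what a_n$. We now argue pathwise.

\smallskip
2) \emph{The limiting configuration.} Almost surely the times $t_i$ are distinct and lie in $(0,1)$, and only finitely many $x_i$ exceed any given $\varepsilon>0$. Note that $\theta>0$ forces $\gamma=1$. So for each season and each $\delta>0$, the regions
$$\{t<\delta,\ x>\theta t\}\qquad\mbox{and}\qquad\{t>1-\delta,\ x>\theta(1-t)\}$$
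have infinite intensity, and hence contain points. It follows that $Q$ and $Q'_r=\sup_{s_j=r}(x_j+\theta t_j)$ are finite, exceed $\theta$, and are attained.

If the point $i$ attains $Q$, pair it with a later point $j$ of season $r$ such that $x_j>\theta(1-t_j)$. This shows that $R_r>Q$. If the point $j$ attains $Q'_r$, pair it with an earlier point $i$ such that $x_i>\theta t_i$. This shows that $R_r>Q'_r$. We can therefore choose $\varepsilon>0$, different from all the $x_i$, such that for all $r$
$$\theta+\varepsilon<\min(Q,Q'_r),\qquad\max(Q,Q'_r)+\varepsilon<R_r.$$

In the definition of $R_r$, a pair with $x_j\leq\varepsilon$ contributes at most $Q+\varepsilon$, and a pair with $x_i\leq\varepsilon$ contributes at most $Q'_r+\varepsilon$. So $Q$, $Q'_r$ and $R_r$ are maxima over the finitely many points with $x>\varepsilon$. The maximizers are almost surely unique, because the intensity has a density. For the pair attaining $R_r$,
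$$R_r\leq\{x_i+\theta(1-t_i)\}+\{x_j+\theta(1-t_j)\}<2Q.$$

The points of $\nu_n$ with $x>\varepsilon$ converge to those of $\nu$. In particular, the maxima corresponding to $Q$ and $Q'_r$, taken over $0\leq k\leq nP$, converge to $Q$ and $Q'_r$.

\smallskip
3) \emph{The numerator.} Since $X_k=\sum_{i=0}^k(A_k/A_i)v_i$,
$$C_n^{(r)}=\sum_{0\leq i<k\leq nP,\ s(k)=r}\frac{A_{k-1}}{A_i}\,v_iv_k.$$
By (\ref{eq:A}), the logarithmic modulus of the term $(i,k)$, divided by $b_n$, is at most
$$x_{n,i}+x_{n,k}+\theta(t_{n,k}-t_{n,i})+o(1),$$
uniformly in $i$ and $k$. Equality holds when $x_{n,i}$ and $x_{n,k}$ are positive.

When $\min(x_{n,i},x_{n,k})\leq\varepsilon$, this bound is at most $\max(Q,Q'_r)+\varepsilon+o(1)$. The other terms are bounded in number and correspond to pairs of points of $\nu$. So one term has modulus $\exp\{b_n(R_r+o(1))\}$, and there is $\kappa>0$ such that, for large $n$, every other term has modulus at most $\exp\{b_n(R_r-\kappa)\}$. There are $O(n^2)$ terms, and $\log n=o(b_n)$. Hence
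$$b_n^{-1}\log|C_n^{(r)}|\to R_r.$$

4) \emph{The denominator.} In the same way,
$$\max_{0\leq k\leq nP}|X_k|\leq\exp\{b_n(Q+o(1))\}.$$
The point attaining $Q$ has time less than $1$, so the corresponding index is eventually at most $(n-1)P$. It gives the unique dominant term in the sum for $X_{(n-1)P+r-1}$. Thus $|X_{(n-1)P+r-1}|=\exp\{b_n(Q+o(1))\}$. Since
$$X_{(n-1)P+r-1}^2\leq B_n^{(r)}\leq n\max_{0\leq k\leq nP}X_k^2,$$
we obtain $b_n^{-1}\log B_n^{(r)}\to2Q$. Together with step 3, this proves the convergence simultaneously for all $r$. \hfill$\Box$

\end{document}
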